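# ALMOST EVERYWHERE CONVERGENCE OF K-MEANS AVERAGES AND OF K-MEANS ESTIMATES OF MARKOV TRANSITION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be any probability on $R^d$ with finite second moment and infinite support, and average a function over the cells of an optimal $M$-means partition for $\mu$. Although these partitions are not nested, we prove that the averages converge almost everywhere as $M\to\infty$ for every function in $L^{(d+1)/2}(\mu)$. For $d\ge2$, no smaller exponent works for all $\mu$. We also treat Yakowitz's estimator of a Markov transition function, with representative states that minimize the K-means criterion for the observed path. It is shown to be strongly consistent at almost every state, with no continuity assumption and no mixing rate. The chain is assumed to be ergodic and dominated by its stationary law, with finite second moment and finite mutual information between consecutive states. The number of representative states must tend to infinity, and may be as large as $n/(\log n)^{2+\delta}$.

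**1. Introduction.** Let $\{X_n\}$ be a Markov chain in $R^d$ with stationary law $\pi$ and transition function $F(y|x)=P[X_{n+1}\le y\,|\,X_n=x]$. Yakowitz [11] estimates $F$ by sorting the observations into the Voronoi cells of $n^{1/2}$ representative states. Cells holding fewer than $n^{1/3}$ observations are discarded, and each remaining cell reports the empirical law of the successors of its members. His consistency theorem assumes that $F$ is continuous in $x$ and that the representative states come from a fixed dense sequence. For applications he recommends, on heuristic grounds, choosing them to minimize the K-means criterion.

We ask whether this choice makes continuity unnecessary. This is a question of differentiation: do averages over K-means cells recover a measurable function almost everywhere, whatever the underlying measure? The martingale theorem does not apply, since every cell may move when one centre is added. Nor does the Besicovitch theorem, since the cells may be eccentric and are not centred at the point of interest.

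Theorem 1 answers the statistical question. For a dominated ergodic chain with finite second moment and finite mutual information, and under a growth condition that admits the values $n^{1/2}$ and $n^{1/3}$, the K-means estimator satisfies, with probability 1,

$$\sup_y|F_n(y|x)-F(y|x)|\to0\qquad\text{for }\pi\text{-almost every }x.$$

Theorems 2 and 3 answer the question of differentiation. K-means cells differentiate $L^p(\mu)$, $p\ge1$, for every $\mu$ with finite second moment if and only if $p\ge(d+1)/2$.

The exponent comes from the following configuration. When $N$ cells share a sphere, an atom at the origin with mass of order $N^{-1-2/(d-1)}$ can be too light to receive a centre of its own. As centres are added, it may be passed from one cell to another and disturb the average in each.

The closest statistical results known to us are those of Lugosi and Nobel [7] and Nobel [9]. They cover partitions obtained by clustering, but concern integrated error and independent data. Optimal quantizers are used for conditional quantiles in [2], under smoothness assumptions. Bettinger, Portier and Saumard [1] give pointwise bounds for Voronoi cells built from an auxiliary sample, assuming a density and a Lipschitz regression function. Pointwise consistency without smoothness is known for kernel and nearest neighbor estimates from independent data [3], while the pointwise result of [12] for ergodic data assumes a Lipschitz condition.

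On the geometric side, Graf, Luschgy and Pagès [4] determine the size of optimal cells for classes of absolutely continuous laws. Lemma 2(b) below combines their two "micro–macro" inequalities. Lemma 2(d) is a version, for the whole boundary of a cell, of bounds given face by face by Levrard [6]. Comparing a set with an enlargement of it, as in Lemma 3, is a device from analysis with nondoubling measures [8]. We know of no earlier maximal inequality or differentiation theorem for the K-means cells of a general measure.

**2. Geometry of K-means cells.** Throughout, $B(x,r)$ is an open ball and $\|\sigma\|$ is the total mass of a measure $\sigma$. The letter $A$ denotes constants that depend only on $d$ and on any parameters shown as subscripts.

Let $\mu$ be a probability with finite second moment, and let $C$ be a finite set of at least two centres. Put

$$J(C)=\int\operatorname{dist}(x,C)^2\,\mu(dx).$$

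The *cell* of $c\in C$ consists of the points whose nearest centre is $c$, ties going to the lexicographically first centre. We call $C$ *stable* for $\mu$ if every cell has positive mass and $J$ cannot be lowered by replacing one centre with another point of $R^d$. Local search methods use a condition of this kind [5].

An optimal $M$-point set is stable whenever the support of $\mu$ has at least $M$ points. Indeed, the centre of a null cell could be moved to a support point outside $C$, and this would lower $J$.

For a cell $V$ with centre $c$, write $w=\mu(V)$ and $s=\operatorname{dist}(c,C\setminus\{c\})$. Define

$$\lambda=\tfrac1{16}\min_V ws^2,\qquad \rho=(\lambda/w)^{1/2},\qquad u(x)=\rho+|x-c|\quad(x\in V).$$

Thus $\lambda=w\rho^2$ is common to all cells of $C$, and $\rho\le s/4$.

LEMMA 1. *Let $\mu$ be a finite measure, $q\in R^d$, and $R,\Lambda,\beta>0$. Suppose that each point $x$ of a Borel set $E$ has a radius $r\ge\beta(R+|x-q|)$ with $\mu(B(x,r))\le\Lambda/r^2$. Then $\mu(E)\le A_\beta\Lambda/R^2$.*

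PROOF. The part of $E$ on which $2^iR\le R+|x-q|<2^{i+1}R$ is covered by $A_\beta$ balls of radius $\beta2^iR$ centred in that part. Each has mass at most $\Lambda/(\beta2^iR)^2$. Sum over $i\ge0$. ∎

LEMMA 2. *If $C$ is stable for $\mu$, then*

(a) $\lambda\le\int|x|^2d\mu\,/\,(4|C|-4)$;

(b) $\mu(B(x,u(x)/8))\le128\lambda/u(x)^2$ *for every* $x$;

(c) $\mu(V\setminus B(c,R))\le A\lambda/R^2$ *for every cell and every* $R>0$;

(d) $\mu\{x\in V:\operatorname{dist}(x,V^c)\le t\}\le9d^2wt/\rho$ *for every cell and* $0<t\le\rho$.

PROOF. Each centre is the centroid of its cell, since otherwise moving it to the centroid would lower $J$. Every centre except one of least norm has $s\le2|c|$, and hence $16\lambda\le4\int_V|x|^2d\mu$. Summation gives (a).

For (b), delete a centre with $ws^2=16\lambda$. Sending its cell to the nearest other centre shows, by the centroid property, that $J$ rises by at most $16\lambda$. Now insert $x$, and put $r=\operatorname{dist}(x,C)$. Each point of $B(x,r/4)$ gains at least $(3r/4)^2-(r/4)^2$. By stability,

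$$r^2\mu(B(x,r/4))\le32\lambda.$$

Let $\rho$ and $w$ refer to the cell of $x$. If $r\ge\rho$, then $u(x)\le2r$ and (b) follows. If $r<\rho$, the ball in (b) lies within that cell, whose mass is $\lambda/\rho^2\le4\lambda/u(x)^2$. Part (c) follows from (b) and Lemma 1.

For (d), put $D(x)=\operatorname{dist}(x,C\setminus\{c\})$ and replace $c$ by $c+v$. Stability and the centroid property give

$$\int_V\big(|x-c-v|^2-D(x)^2\big)^+\mu(dx)\le w|v|^2. \tag{2.1}$$

If $x$ belongs to the set in (d), then $r=|x-c|\ge s/2-t\ge\rho$ and $D(x)\le r+2t$. Among the $2d$ vectors $v$ of length $3t\sqrt d$ parallel to the axes, one satisfies $|x-c-v|\ge r+3t$. For this $v$ the integrand is at least $2\rho t$. Adding the $2d$ inequalities (2.1) proves (d). ∎

Suppose that $\mu_n\to\pi$ weakly with bounded second moments, that $C_n$ is stable for $\mu_n$, and that $|C_n|\to\infty$. Then

$$u_n(x)\to0\qquad\text{for every }x\text{ in the support of }\pi. \tag{2.2}$$

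For if $u_n(x)\ge t$ along a subsequence, (a) and (b) force $\mu_n(B(x,t/8))\to0$ along it.

We next need to bound unions of cells taken from different partitions. Put $\theta=1/(8\sqrt d)$. A *tile* for a finite measure $\mu$ is a Borel set $V$, together with a point $c$ and positive numbers $\rho,w$, such that

$$\mu(B(x,\theta u(x)))\le128\,w\rho^2/u(x)^2\quad(x\in V),\qquad u(x)=\rho+|x-c|.$$

By Lemma 2(b), the cells of a stable set are tiles. The *layers* of a tile are

$$V^j=\{x\in V:2^j\rho\le u(x)<2^{j+1}\rho\},\qquad j\ge0.$$

Its *cubes of rank $j$* are the half-open dyadic cubes that meet $V^j$ and whose side $\ell$ satisfies $2^j\rho/(32d)<\ell\le2^j\rho/(16d)$. There are at most $A$ of them, and they cover $V^j$.

For such a cube $Q$, the concentric cube $3Q$ lies in $B(z,\theta u(z))$ whenever $z\in Q\cap V^j$. With $L=96d$, we therefore have

$$\mu(3Q)\le128\,w4^{-j}\le w\rho^2/\ell^2,\qquad \rho+|x-c|\le3\cdot2^j\rho\le L\ell\quad(x\in Q). \tag{2.3}$$

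LEMMA 3. *Let each member of a countable family of tiles for $\mu$ be assigned to one of its own cubes, and let $W_Q$ be the union of the tiles assigned to $Q$. Let $\sigma$ be a finite measure such that $w\le\sigma(Q)$ for every tile assigned to $Q$.*

(a) *If $\mu(W_Q)\le\sigma(Q)$ for all $Q$, the union of the family has measure at most $A\|\sigma\|$.*

(b) *If instead all the assigned ranks are at most $k$, the union has measure at most $A_k\|\sigma\|$.*

PROOF. We may suppose the family finite. For (a), let $U$ be a maximal assigned cube, with side $\ell$ and centre $q$. It has at most $A$ dyadic subcubes of side greater than $\ell/(2L)$, so the tiles assigned to these cover measure at most $A\sigma(U)$. Also $\mu(3U)\le128\sigma(U)$ by (2.3).

A tile assigned to a smaller subcube has $\rho\le\ell/2$ and $\operatorname{dist}(c,U)\le\ell/2$. Thus $w\rho^2\le\sigma(U)\ell^2$, and its points outside $3U$ satisfy

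$$u(x)\ge\tfrac12\operatorname{dist}(x,U)\ge(\ell+|x-q|)/A.$$

By Lemma 1, these points, taken over all such tiles, have measure at most $A\sigma(U)$. The maximal cubes are disjoint, and (a) follows.

In case (b), let $Q$ have side $\ell$ and centre $q$. A tile assigned to $Q$ satisfies $w\rho^2\le L^2\ell^2\sigma(Q)$, and $\ell+|x-q|\le2^{k+2}u(x)$ at each of its points. Lemma 1 gives $\mu(W_Q)\le A_k\sigma(Q)$. Now apply (a) to a multiple of $\sigma$. ∎

**3. Construction and consistency of the K-means estimator.** Let $\{X_i\}_{i\ge0}$ have transition kernel $P(x,\cdot)$ and any initial law. Let $H_n$ be the empirical measure of $X_1,\dots,X_n$. For all large $n$, let $C_n$ be a set of at most $M_n$ representative states that is stable for $H_n$.

Discard the centres whose cells contain fewer than $k_n$ of the $n$ observations. Given $x$, find the nearest remaining centre, and let $P_n(x,\cdot)$ be the empirical law of those $X_{i+1}$, $1\le i\le n$, for which $X_i$ lies in the cell of that centre. Let $F_n(\cdot|x)$ be its distribution function.

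We take $M_n$ and $k_n$ to be nondecreasing positive integers such that, for some $\delta>0$,

$$M_n(k_n+\log n)=O\big(n/(\log n)^{1+\delta}\big). \tag{3.1}$$

THEOREM 1. *Suppose the chain has a stationary law $\pi$ under which it is ergodic, and that $\int|x|^2d\pi<\infty$. Suppose that $P(x,dz)=\phi(x,z)\pi(dz)$ for every $x$, where $\phi$ is measurable and*

$$\iint\phi\log^+\phi\;d\pi\,d\pi<\infty. \tag{3.2}$$

*Assume* (3.1). *Then, with probability* 1, *for every choice of the stable sets with $|C_n|\to\infty$,*

$$\sup_y|F_n(y|x)-F(y|x)|\to0\qquad\text{for }\pi\text{-almost every }x.$$

Condition (3.2) says that consecutive states of the stationary chain have finite mutual information. If $\pi$ has infinite support and $M_n\to\infty$, we may take $C_n$ to minimize the K-means criterion, using $M_n$ centres or as many as there are distinct observations, whichever is fewer.

PROOF. The law of $(X_1,X_2,\dots)$ is absolutely continuous with respect to its stationary version, so we may assume $X_0\sim\pi$. Almost surely, $H_n\to\pi$ weakly with bounded second moments.

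*Truncation.* Put

$$\xi_i=1\{\phi(X_{i-1},X_i)\le i\},\qquad g_n(z)=\frac1n\sum_{i=1}^n\phi(X_{i-1},z)\,1\{\phi(X_{i-1},z)\le i\},$$

and let $g^*=\sup_ng_n$. We claim that, with probability 1,

$$\liminf_n g_n\ge1\ \ \pi\text{-a.e.},\qquad\int g^*d\pi<\infty,\qquad\sum_i(1-\xi_i)/i<\infty. \tag{3.3}$$

Stationarity gives $\int\phi(x,z)\pi(dx)=1$ for almost every $z$. The first assertion follows from the ergodic theorem, applied to bounded truncations of $\phi(\cdot,z)$, and Fubini's theorem.

Wiener's dominated ergodic theorem [10] states that a nonnegative stationary sequence satisfies $E\sup_nn^{-1}\sum_{i\le n}Y_i\le A(1+EY_1\log^+Y_1)$. Apply it to $Y_i=\phi(X_{i-1},z)$ and integrate over $z$. By (3.2), this gives the second assertion. The series in (3.3) has expectation at most $1+E\log^+\phi(X_0,X_1)$, which is finite by (3.2).

*Uniform estimates on boxes.* A box is a product of intervals, bounded or not. For $n\ge2$, cut each axis at marginal quantiles of $\pi$ into at most $An^2$ points and open intervals, each open interval having marginal mass at most $1/(2dn^2)$. Let $\mathcal R_n$ be the family of boxes made of whole pieces. It has at most $n^A$ members, and every box lies between two members whose difference has $\pi$-measure at most $n^{-2}$.

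For $O\in\bigcup_n\mathcal R_n$, define

$$T_n(D,O)=\frac1n\sum_{i=1}^n\xi_i1_D(X_i)1_O(X_{i+1}).$$

With probability 1, for each such $O$ and each rational $\varepsilon\in(0,1)$, the following holds for all large $n$. For every $m\ge1$, and every $D$ that is a union of $m$ boxes or the complement of such a union,

$$\Big|T_n(D,O)-\int_DP(z,O)g_n(z)\,\pi(dz)\Big|\le\varepsilon\int_Dg_n\,d\pi+\frac{Am\log n}{\varepsilon n}. \tag{3.4}$$

To see this, fix $D$, let $Z_i$ be the $i$th summand, and put $\bar Z_i=E[Z_i|X_0,\dots,X_{i-1}]$. The integral on the left is $n^{-1}\sum\bar Z_i$. Since $0\le Z_i\le1$,

$$E\big[\exp\{\pm\varepsilon(Z_i-\bar Z_i)-\varepsilon^2\bar Z_i\}\,\big|\,X_0,\dots,X_{i-1}\big]\le1.$$

The products of these exponentials over even $i$, and over odd $i$, are supermartingales. Hence $|\sum(Z_i-\bar Z_i)|\le\varepsilon\sum\bar Z_i+2t/\varepsilon$, except with probability at most $4e^{-t}$.

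Take $t$ to be a large multiple of $m\log n$. The exceptional probabilities are then summable over $n$, $m$, and the at most $2n^{Am}$ sets $D$ formed from $\mathcal R_n$. A general $D$ lies between two of these whose difference has measure at most $m/n^2$. Since $g_n\le n$, (3.4) follows.

From now on we fix a path with all the properties obtained so far. The rest of the argument is deterministic.

*Empirical cells as tiles.* Fix $n_0$, and put

$$G=\{z:g_n(z)\ge\tfrac12\text{ for all }n\ge n_0\},\qquad\mu=\tfrac18\pi(\cdot\cap G).$$

Since $\pi(G)\to1$ as $n_0\to\infty$, it suffices to prove convergence $\mu$-almost everywhere. Take $O=R^d$ and $\varepsilon=1/2$ in (3.4). For large $n$, and the same sets $D$,

$$4\mu(D)\le\int_Dg_n\,d\pi\le2H_n(D)+4mb_n, \tag{3.5}$$

where $b_n$ is a fixed multiple of $(\log n)/n$.

Let $\lambda_n$ and $u_n$ be formed from $C_n$ and $H_n$, and put $e_n(x)=\lambda_n/u_n(x)^2$. There is a cube between $B(x,\theta u_n(x))$ and $B(x,u_n(x)/8)$. Lemma 2(b) and (3.5) therefore give

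$$\mu(B(x,\theta u_n(x)))\le64e_n(x)+b_n. \tag{3.6}$$

Consequently, for each cell $V$ of $C_n$, the set $\tilde V=\{x\in V:e_n(x)\ge b_n\}$ is a tile for $\mu$, with the same $c$ and $\rho$ and with $w=H_n(V)$.

*Sparse cells.* For $n$ in a block $N/2<n\le N$, where $N$ is a power of 2, put

$$\eta_n=\eta=1/\big(M_N(\log N)^{1+\delta/2}\big).$$

By (3.1), $n\eta_n/(k_n+\log n)\to\infty$. We show that

$$e_n(x)\ge\eta_n\ \text{ for all large }n,\qquad\text{for }\mu\text{-almost every }x. \tag{3.7}$$

Let $N$ be large, and let $\Gamma$ be the set of $x$ with $e_n(x)<\eta$ for some $n$ in the block. Let $n^*$ minimize $\lambda_n$ over the block, and put $R=(\lambda_{n^*}/\eta)^{1/2}$. If $e_n(x)<\eta$, then $u_n(x)>R$. So (3.6) gives $\mu(B(x,\theta R))\le65\eta$ for all $x\in\Gamma$.

Let $D$ be the union of the cubes of side $2R$ centred at the points of $C_{n^*}$. Each cube meets $\Gamma$ in a set covered by $A$ of the preceding balls, so $\mu(\Gamma\cap D)\le AM_N\eta$. Lemma 2(c) gives $H_{n^*}(D^c)\le AM_N\eta$, and then (3.5) gives $\mu(D^c)\le AM_N\eta$. Hence $\mu(\Gamma)\le A(\log N)^{-1-\delta/2}$. This is summable over the blocks, which proves (3.7).

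Now take $x$ in the support of $\pi$ satisfying (3.7). Let $V,c,\rho,w$ refer to its cell at time $n$. Since $w\ge e_n(x)\ge\eta_n$, this cell is eventually retained, and $b_n=o(w)$.

*Approximation by a bounded number of boxes.* Fix a rational $\varepsilon\in(0,1)$, and take a grid of cubes of diameter $\varepsilon\rho/(18d^2)$. Let $D=D_n(x)$ be the union of the grid cubes contained in $V\cap B(c,K\rho)$. By Lemma 2(c) and (d), we can choose $K$, depending only on $d$ and $\varepsilon$, so that

$$H_n(V\setminus D)\le\varepsilon w.$$

The number of cubes in $D$ is at most $A_\varepsilon$, however many faces $V$ has. By (2.2), $D$ shrinks to $x$. On $D$ we have $e_n\ge w/(K+1)^2$, so eventually $\tilde V$ contains both $D$ and $x$.

For any finite measure $\sigma$, it follows that

$$\mu\{x:\sigma(D)>\varepsilon w\text{ for infinitely many }n\}\le A_\varepsilon\|\sigma\|. \tag{3.8}$$

Indeed, if $D\subset\tilde V$ and $\sigma(D)>\varepsilon w$, then some cube $Q$ of $\tilde V$, of rank at most $\log_2(K+1)$, satisfies $w\le A_\varepsilon\sigma(Q)$. Lemma 3(b) applies to the family of all such tiles.

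*Conclusion.* Fix $O\in\bigcup_n\mathcal R_n$ and put $f=P(\cdot,O)$. For a continuous $h:R^d\to[0,1]$ and an integer $i_0$, let

$$\sigma=|f-h|(1+g^*)\,\pi+\sum_{i>i_0}\frac{1-\xi_i}{i}\,\delta_{X_i}.$$

By (3.3), $\|\sigma\|$ can be made arbitrarily small. By (3.8) and Markov's inequality, outside a set of $\mu$-measure at most $A_\varepsilon\|\sigma\|$ we have $|f(x)-h(x)|\le\varepsilon$ and, eventually, $\sigma(D)\le\varepsilon w$.

For such $x$ and large $n$, we also have $|h-h(x)|\le\varepsilon$ on $D$. Put $I=\int_Dg_n\,d\pi$, so that $I\le3w$ by (3.5). Using (3.4) for the first line, we obtain

$$\Big|T_n(D,O)-\int_Dfg_n\,d\pi\Big|\le4\varepsilon w,\qquad|T_n(D,R^d)-I|\le4\varepsilon w,$$

$$\Big|\int_Dfg_n\,d\pi-f(x)I\Big|\le\sigma(D)+2\varepsilon I\le7\varepsilon w,$$

$$0\le wP_n(x,O)-T_n(D,O)\le w-T_n(D,R^d)\le\varepsilon w+\sigma(D)+i_0/n\le3\varepsilon w.$$

Together these give $|P_n(x,O)-f(x)|\le21\varepsilon$.

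Let $\|\sigma\|\to0$ and then $\varepsilon\to0$. For almost every $x$, we obtain $P_n(x,O)\to P(x,O)$ for all of the countably many boxes $O$. Since $P(x,\cdot)\ll\pi$, the inner and outer approximations from $\mathcal R_m$ become uniformly accurate for $P(x,\cdot)$ as $m\to\infty$. The convergence is therefore uniform over all boxes. ∎

The proof also covers regression from independent, identically distributed pairs $(X_i,Y_i)$ with $0\le Y_i\le1$ and $E|X_i|^2<\infty$. Set $\xi_i=1$ and $g_n=1$, and replace $1_O(X_{i+1})$ by $Y_i$. Under the same conditions on $C_n$, $M_n$ and $k_n$, the K-means regression estimate converges with probability 1 to $E[Y|X=x]$ at almost every $x$.

**4. Averages of unbounded functions.** We now fix one measure $\mu$ and a sequence of sets $C_n$ stable for it. Let $\Pi_nf(x)$ be the $\mu$-average of $f$ over the cell of $C_n$ containing $x$. For bounded functions, Lemma 2(c) allowed us to ignore the outer layers of a cell. For unbounded functions, these layers determine the answer.

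THEOREM 2. *Let $\mu$ be any probability on $R^d$ with finite second moment, let each $C_n$ be stable for $\mu$, and put $p=(d+1)/2$. For $f\in L^p(\mu)$ and $t>0$,*

$$\mu\Big\{\sup_n\Pi_n|f|>t\Big\}\le At^{-p}\int|f|^p\,d\mu, \tag{4.1}$$

*where $A$ depends only on $d$. If $|C_n|\to\infty$, then $\Pi_nf\to f$ $\mu$-almost everywhere.*

PROOF. For bounded continuous $f$, convergence on the support follows from (2.2) and Lemma 2(c). Such functions are dense in $L^p(\mu)$, so it suffices to prove (4.1).

If $d=1$, the cells are intervals. Every finite family of intervals has a subfamily with the same union that covers no point more than twice, and (4.1) follows. We therefore take $d\ge2$ and $f\ge0$, and consider the cells of all the $C_n$ together. All integrals are with respect to $\mu$.

*Comparable cells.* The *class* of a cell is the pair $(\rho_0,w_0)$ of integer powers of 2 with $\rho_0\le\rho<2\rho_0$ and $w_0\le w<2w_0$. If $V$ and $V'$ have the same class and centres $c$ and $c'$, then

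$$|z-c|\le|z-c'|+A\rho_0\qquad(z\in V). \tag{4.2}$$

Indeed, Lemma 2(c) gives a constant $K$, depending only on $d$, with $\mu(B(c',K\rho_0))\ge w_0/2$. Let $C$ be the stable set to which $V$ belongs, and let $u$ be its function from Section 2. Either $u(c')\le8K\rho_0$, or Lemma 2(b) gives $w_0/2\le Aw_0\rho_0^2/u(c')^2$. In both cases $\operatorname{dist}(c',C)\le u(c')\le A\rho_0$. Since $|z-c|=\operatorname{dist}(z,C)$, (4.2) follows.

*A counting bound.* Let $\alpha,\gamma>0$. Suppose each cell of a subfamily is assigned to one of its cubes $Q$, with $\int_Qf\ge\alpha w$. Suppose also that, for each cube $Q$ of side $\ell$ and each class, the centres of the assigned cells can be covered by at most $\gamma(\ell/\rho_0)^{d-1}$ balls of radius $\rho_0$. We claim that

$$\mu\Big(\bigcup V\Big)\le A\gamma\alpha^{-p}\int f^p. \tag{4.3}$$

By Lemma 1, the cells of one class whose centres lie in one such ball cover measure at most $Aw_0$. Put $h_0=w_0\rho_0^2/\ell^2$. Then both $\mu(W_Q)$ and the mass $w$ of any cell assigned to $Q$ are at most

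$$A\gamma\sum w_0(\ell/\rho_0)^{d-1}=A\gamma\sum w_0^{\,p}\,h_0^{\,1-p},$$

where the sums run over the classes that occur at $Q$.

Distinct classes give distinct pairs $(w_0,h_0)$ of powers of 2. Moreover $w_0\le\alpha^{-1}\int_Qf$, and $h_0\ge\mu(Q)/8$ by (2.3). Summing two geometric series and using Hölder's inequality, we obtain the bound

$$A\gamma\alpha^{-p}\Big(\int_Qf\Big)^p\mu(Q)^{1-p}\le A\gamma\alpha^{-p}\int_Qf^p.$$

Lemma 3(a), with $\sigma=A\gamma\alpha^{-p}f^p\mu$, now gives (4.3).

*Cells with one large contribution.* Call a cell *concentrated* if one of its cubes $Q$ satisfies $\int_Qf\ge w$, and assign it to such a cube. We verify the hypothesis of (4.3) with $\alpha=1$ and $\gamma=A$.

Fix a class and a cube $Q$ with side $\ell$ and centre $q$. Note that $\ell/\rho_0\ge1/(32d)$ if any cell is assigned. By (2.3), the centres of the cells for which $Q$ has rank zero are covered by $A$ balls of radius $\rho_0$. If the rank $j$ is positive, a point $z\in Q\cap V^j$ has $|z-c|\ge2^{j-1}\rho\ge8d\ell$. Hence

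$$7\operatorname{diam}Q\le|c-q|\le L\ell.$$

Consider two such centres, with $|c'-q|\le|c-q|$, whose directions from $q$ differ by at most $\rho_0/\ell$. Let $c''$ be the point of the segment $[q,c]$ with $|c''-q|=|c'-q|$. Then $|c'-c''|\le L\rho_0$. Take $z\in V\cap Q$. Along the segment from $c''$ to $c$, the distance from $z$ increases at rate at least $3/4$. By (4.2),

$$\tfrac34|c-c''|\le|z-c|-|z-c''|\le A\rho_0.$$

Thus $|c-c'|\le A\rho_0$. The sphere of directions is covered by $A(\ell/\rho_0)^{d-1}$ sets of diameter $\rho_0/\ell$, so the hypothesis holds. The concentrated cells therefore cover measure at most $A\int f^p$.

*Cells with two separated contributions.* For a cell that is not concentrated, let $a_j$ be the largest value of $w^{-1}\int_{Q\cap V^j}f$ over its cubes of rank $j$, with $a_j=0$ if there are none. Then $a_j<1$. Put $\alpha_j=2^{-j/(4p+8)}$. Let $\mathcal V_j$ be the family of these cells for which

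$$a_j\ge\alpha_j\quad\text{and}\quad a_{j'}\ge\alpha_j\ \text{ for some }j'\ge j+3.$$

We shall prove

$$\mu\Big(\bigcup\mathcal V_j\Big)\le A2^{-j/4}\int f^p. \tag{4.4}$$

For each $V\in\mathcal V_j$, fix such a $j'$ and cubes $Q,Q'$ attaining $a_j,a_{j'}$. Independently for every dyadic cube $U$ with $\int_Uf>0$, draw a point $Z_U$ from the normalized restriction of $f\mu$ to $U$. Say that $V$ is *hit* if $Z_Q\in V^j$ and $Z_{Q'}\in V^{j'}$. Since $V$ is not concentrated, this has probability at least $\alpha_j^2$. By Fubini's theorem,

$$\mu\Big(\bigcup\mathcal V_j\Big)\le\alpha_j^{-2}\,E\,\mu\Big(\bigcup\{V:V\text{ is hit}\}\Big). \tag{4.5}$$

Assign each hit cell to its larger cube $Q'$. Fix $Q'$, of side $\ell'$, and fix a class. The cells in question all contain $z'=Z_{Q'}$. By (4.2), their centres lie within $A\rho_0$ of one sphere about $z'$, of radius at most $L\ell'$. Their smaller cubes $Q$ have side comparable to $2^j\rho_0$ and lie within $A2^j\rho_0$ of that sphere. So at most $A(\ell'/(2^j\rho_0))^{d-1}$ cubes $Q$ occur.

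Fix $Q$ as well, and put $z=Z_Q$. Let $c$ be the centre of one of the remaining cells, and write $r=|z-c|$ and $r'=|z'-c|$. Then $r<2^{j+1}\rho$ and $r'\ge2^{j+2}\rho$, so $|z-z'|\ge r'/2$. By (4.2), the centre $y$ of any other remaining cell satisfies

$$\big||y-z|-r\big|\le A\rho_0,\qquad\big||y-z'|-r'\big|\le A\rho_0.$$

Subtracting the squared distances gives $|\langle y-c,z-z'\rangle|\le A\rho_0r'$. Hence $y$ lies within $A\rho_0$ of a fixed hyperplane, as well as within $A\rho_0$ of a fixed sphere of radius $r\le2^{j+2}\rho_0$.

For $r\ge\rho_0$, a slab of width $A\rho_0$ contains at most a fraction $A(\rho_0/r)^{1/2}$ of the surface of that sphere. These centres are therefore covered by $A2^{j(d-3/2)}$ balls of radius $\rho_0$. The same bound is immediate for $r<\rho_0$.

Multiplying by the number of cubes $Q$, we see that (4.3) applies to the hit cells with $\gamma=A2^{-j/2}$ and $\alpha=\alpha_j$. Since $\alpha_j^{-p-2}=2^{j/4}$, (4.5) gives (4.4).

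*The remaining cells.* Suppose $V$ is not concentrated and belongs to no $\mathcal V_j$. List the indices with $a_j\ge\alpha_j$ as $j_1<j_2<\cdots$. Then $a_{j_{k+3}}<\alpha_{j_k}$, and so

$$\sum_ja_j\le3+2\sum_j\alpha_j.$$

Each layer has at most $A$ cubes, so the average of $f$ over $V$ is at most a constant $A_0$ depending only on $d$.

Adding the bound for concentrated cells to the sum of (4.4) over $j$, we obtain $\mu\{\sup_n\Pi_nf>A_0\}\le A\int f^p$. Rescaling $f$ proves (4.1). ∎

**5. Sharpness of the exponent.** The next result shows that the integrability in Theorem 2 cannot be weakened, even for globally optimal centres.

THEOREM 3. *Let $d\ge2$ and $p=(d+1)/2$, and let $\Phi:[0,\infty)\to[0,\infty)$ satisfy $\Phi(t)=o(t^p)$ as $t\to\infty$. There are a probability $\mu$ with compact infinite support and a function $f\ge0$ with $\int(f+\Phi(f))\,d\mu<\infty$ such that, for every choice of optimal $M$-point sets $C_M$,*

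$$\mu\Big\{\limsup_M\Pi_Mf=\infty\Big\}\ge\tfrac12.$$

For example, $\Phi(t)=t^p/\log(2+t)$ gives one function that belongs to $L^q(\mu)$ for every $q<p$.

PROOF. We first construct a finite measure in which one light atom joins many different cells in turn. We then repeat it at decreasing scales. For a finitely supported measure, optimal centres correspond to partitions of the atoms that minimize the sum of squares about the centroids of the blocks.

*A finite configuration.* Choose unit vectors $v_1,\dots,v_N$ at mutual distances at least $b=N^{-1/(d-1)}/A$, with $b\le1$. Put $a=b/4$ and $\varepsilon=a^2/4$. Place unit masses at the *inner atom* $v_i$ and the *outer atom* $(1+a)v_i$, which together form the $i$th pair. Place mass $\varepsilon$ at the origin.

Consider $N+t$ centres, where $1\le t\le N$. Splitting $t$ pairs, leaving the others whole, and joining the origin to the inner atom of a split pair costs

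$$(N-t)a^2/2+\varepsilon/(1+\varepsilon)<(N-t+1)a^2/2. \tag{5.1}$$

For an arbitrary set of $N+t$ centres, let $n_i$ count those at distance less than $b/2$ from the $i$th pair. No centre is counted twice. An atom of the pair served by any other centre costs at least $4a^2$. It follows that the pair costs at least $(2-n_i)a^2/2$, and that it costs at least $a^2/2$ more than this except in two cases:

- $n_i=1$, and that centre serves both atoms;
- $n_i=2$, and those centres serve one atom each.

Compare the sum of these bounds with (5.1). At an optimum, every pair falls under one of the two cases and $\sum n_i=N+t$. Thus exactly $t$ pairs are split. Joining the origin to a block of mass $k$ and centroid $y$ costs $\varepsilon k|y|^2/(k+\varepsilon)$. This is least exactly when the block is the inner atom of a split pair.

We now break the ties. There are finitely many partitions, so a sufficiently small perturbation creates no new optimal ones. First move the outer atoms slightly, so that the lengths of the pairs strictly decrease with $i$. The split pairs are then those numbered $1,\dots,t$. Next translate the pairs by much smaller amounts, so that the norms of the inner atoms strictly decrease with $i$.

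For each $t$, the optimal partition into $N+t$ blocks is now unique, and one of its blocks consists of the origin and the $t$th inner atom. Normalize the measure and call it $\nu_N$. Its inner atoms have total probability at least $1/3$. Its origin has probability at most

$$\varepsilon/N\le A\varepsilon^p,$$

because $\varepsilon$ is a constant multiple of $N^{-2/(d-1)}$.

*Iteration.* For $k\ge1$, choose $N_k$, with corresponding $\varepsilon_k$, and put $f_k=k(1+\varepsilon_k)/\varepsilon_k$. Since $p>1$ and $\Phi(t)=o(t^p)$, we may take $N_k$ so large that

$$\nu_{N_k}\{0\}\,\big(1+f_k+\Phi(f_k)\big)\le2^{-k-1}. \tag{5.2}$$

Begin with a single unmarked atom $\mu_0$. To obtain $\mu_k$, replace an oldest unmarked atom of $\mu_{k-1}$ by a small copy of $\nu_{N_k}$, having the same total mass and its origin at that atom. Mark the origin of the copy. Marked atoms are never replaced, while every unmarked atom eventually is.

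Let $m_k$ be the number of atoms outside the new copy, and consider

$$M=m_k+N_k+t,\qquad1\le t\le N_k. \tag{5.3}$$

As the copy shrinks, the optimal cost for these $M$ tends to zero. The cost of a block joining an outside atom to any other atom stays bounded away from zero. For a small enough copy, the optimal partition therefore leaves the outside atoms as singletons and divides the copy as described above.

This grouping persists under small displacements. Precisely, there is $\zeta_k>0$ such that, if the mass of $\mu_k$ is moved by distances at most $\zeta_k$, every optimal set of a size in (5.3) groups the displaced atoms in the same way. To see this, let the displacements tend to zero. Optimal centres are centroids, so they remain bounded, and each subsequential limit is optimal for $\mu_k$. Such a limit has $M$ distinct centres and is stable. By Lemma 2(d), every atom is interior to its cell, and so is strictly nearer to its own centre than to any other. The assertion follows.

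We also take $\zeta_k$ smaller than one third of the least distance between atoms of $\mu_k$. Choose the later copies so small that the total displacement after step $k$ is at most $\min(\zeta_k,2^{-k})$. The natural coupling gives random points $Y_k\sim\mu_k$ converging to a bounded random point $Y$. Let $\mu$ be its law.

Each marked atom keeps exactly its mass under $\mu$. Set $f=f_k$ at the $k$th marked atom, and $f=0$ elsewhere. By (5.2), $f+\Phi(f)$ is integrable, and the marked atoms have total mass at most $1/2$.

If $Y_k$ never reaches a marked atom, it passes through infinitely many copies. In each, it has conditional probability at least $1/3$ of choosing an inner atom. By the conditional Borel–Cantelli lemma, it almost surely does so infinitely often.

When $Y_k$ is the $t$th inner atom of the $k$th copy, take $M$ as in (5.3). The cell of $Y$ then carries exactly the mass descended from that atom, together with the $k$th marked atom. Therefore

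$$\Pi_Mf(Y)\ge\frac{\varepsilon_kf_k}{1+\varepsilon_k}=k.$$

This proves the theorem. ∎

**6. Scope of the results.** Theorems 1 and 2 use stability under the replacement of one centre. They apply to all global minimizers, but we do not claim them for every terminal point of Lloyd's or Hartigan's algorithm.

Theorem 1 replaces the continuity assumed in [11] by a moment condition and (3.2). We have not determined whether these conditions, or the logarithms in (3.1), can be weakened. The restriction to almost every state cannot be removed, since without continuity $F(\cdot|x)$ may be altered on a $\pi$-null set without changing the law of the stationary chain.
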